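# Necessary and Sufficient Conditions for Finite Test Sets in Nonlinear Integer Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize, by a local condition, the functions $f:\mathbb Z^n\to\mathbb R$ that have one finite test set for all integer programs with a given constraint matrix. A second local condition characterizes those for which one finite set serves all linear perturbations of $f$. Both strictly extend the theorem of Lee, Onn and Weismantel on oriented sub/superadditive functions, whose test set we make explicit and independent of $f$. For a polynomial whose leading form avoids a certain hypersurface, that form alone determines whether a finite test set exists. In general the question is undecidable, even for concave polynomials.

*Key words:* Integer programming, test sets, Graver basis, subadditive, quasiconcave, undecidability

## 1 Introduction and related work

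A test set reduces global optimality to local optimality: a feasible point is optimal as soon as no step from the set improves it. The most useful test sets are finite and depend only on the objective function and the constraint matrix. We ask which objective functions have one.

We first fix notation. Throughout, $A\in\mathbb Z^{m\times n}$ has kernel $L:=\{x\in\mathbb R^n: Ax=0\}\neq\{0\}$, and $\Lambda:=L\cap\mathbb Z^n$. For $f:\mathbb Z^n\to\mathbb R$, $b\in\mathbb Z^m$, and integer bounds $l\le u$ that may have infinite entries, consider

$$P(f,A,b,l,u):\quad \max\{f(x): x\in\mathbb Z^n,\ Ax=b,\ l\le x\le u\}.$$

Write $\Delta_tf(x):=f(x+t)-f(x)$. For feasible $x$, a vector $t$ is an *augmentation* if $x+t$ is feasible, and it is *improving* if also $\Delta_tf(x)>0$.

A set $T\subset\Lambda$ is a *test set for $f$* if, for all $b,l,u$, every non-optimal feasible point has an improving augmentation in $T$. A test set is *strong* if it also detects ties: whenever there are several optimal points, each of them has a nonzero augmentation in $T$ leading to another. It is *stable* if it is a test set for $f(x)+c^Tx$ for every $c\in\mathbb R^n$.

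Graver [4] showed that a single finite set serves all linear functions. Finiteness was later extended as follows.

**Theorem 1.1 (Murota, Saito and Weismantel [13]; Hemmecke [7])** *Every function $\sum_{i=1}^r\phi_i(c_i^Tx)$, with $c_i\in\mathbb Z^n$ and $\phi_i:\mathbb R\to\mathbb R$ concave, has a finite test set.*

The result that we improve uses the following notions. An *orthant refinement* of $L$ is a finite family of rational polyhedral cones of dimension $\dim L$ that cover $L$, have disjoint relative interiors, and each lie in an orthant. (Rationality is implicit in [10], where Hilbert bases are used.) Let $C$ be a cone.

- $f$ is *subadditive on $C$* if $\Delta_y\Delta_zf(x)\le0$ for all $x\in\mathbb Z^n$ and all integral $y,z\in C$.
- $f$ is *superadditive on $C$* if $\Delta_y\Delta_zf(x)\ge0$ for all integral $x,y$ lying in a common orthant and all integral $z\in C$.

In [10] these properties are called $(\mathbb R^n,C,C)$-oriented subadditivity and $(O,O,C)$-oriented superadditivity for all orthants $O$.

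**Theorem 1.2 (Lee, Onn and Weismantel [10, Theorem 4.5])** *If $f$ is subadditive or superadditive on each cone of an orthant refinement $\mathcal C$ of $L$, then $f$ has a finite test set.*

This condition is only sufficient. Moreover, on the superadditive cones the test set of [10] depends on $f$ and comes with no bound.

Other sufficient conditions are known. Lee, Onn, Romanchuk and Weismantel [9] optimize polynomials from certain cones using multiples of Graver elements. Murota and Shioura [14] and Ui [15] give discrete (quasi)convexity conditions, imposed on pairs of points at all distances, under which local optima are global. The closest precedent for our method is due to Favati and Tardella [3] (see [12, Theorems 2.4 and 2.5]). Their integrally convex functions are minimized by steps in $\{0,\pm1\}^n$ and can be recognized from pairs of points at $\ell_\infty$-distance two. Requiring one improvement property for all linear perturbations is familiar from Gul and Stacchetti [5].

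Our purpose is to replace the hypothesis of Theorem 1.2 by one that is necessary and sufficient. Call a function locally quasiconcave at distance $\rho$ if, whenever $x,y\in\mathbb Z^n$ satisfy $Ax=Ay$ and $\rho<\|x-y\|\le2\rho$, the box spanned by $x$ and $y$ contains a third integer point $z$ with $Az=Ax$ and

$$f(z)>\min\{f(x),f(y)\}\quad\text{or}\quad f(z)\ge\max\{f(x),f(y)\}.$$

We prove that an arbitrary $f$ has a finite test set if and only if this holds for some $\rho$ at least the largest norm of a Graver element. Nothing is assumed about points farther apart than $2\rho$. We obtain a similar characterization of stable test sets. It shows that the functions of Theorem 1.2 have an explicit stable test set depending only on $A$ and $\mathcal C$. For concave $f$ we also prove the converse.

Section 2 introduces critical vectors and proves the splitting lemma on which the characterizations rest. Section 3 defines the two local conditions and compares them with oriented sub/superadditivity. The main result, Theorem 4.4, is proved in Section 4. Section 5 treats polynomials, and ends by correcting a remark in [10] on the function $x_1x_2$.

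## 2 Critical vectors

Write $t\sqsubseteq h$ if $t_ih_i\ge0$ and $|t_i|\le|h_i|$ for all $i$. For $h\in\Lambda$, let

$$I(h):=\{t\in\Lambda: t\sqsubseteq h,\ t\ne0,\ t\ne h\}.$$

The *Graver basis* $G(A)$ consists of the nonzero $h\in\Lambda$ with $I(h)=\emptyset$. It is finite and computable [4,6]. Every nonzero $h\in\Lambda$ is a sum of at most $\|h\|_1$ Graver elements $g\sqsubseteq h$.

The *box program* of $(x,h)$ is the program with $b=Ax$ whose bounds are the componentwise minimum and maximum of $x$ and $x+h$. Its feasible points are $x$, $x+h$ and the points of $x+I(h)$.

**Definition 2.1** A nonzero $h\in\Lambda$ is *critical at $x$* if, for all $t\in I(h)$,

$$f(x+t)\le\min\{f(x),f(x+h)\}\quad\text{and}\quad f(x+t)<\max\{f(x),f(x+h)\}.$$

Let $E(f)$ be the set of vectors that are critical at some $x\in\mathbb Z^n$.

Clearly $G(A)\subset E(f)$. Also, $h$ is critical at $x$ if and only if $-h$ is critical at $x+h$. Hence $E(f)=-E(f)$, and after exchanging the two ends we may assume $\Delta_hf(x)\ge0$.

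**Lemma 2.2**

1. *Every subset of $\Lambda$ containing $E(f)$ is a strong test set for $f$.*
2. *If $T$ is a test set for $f$, then $E(f)\subset G(A)\cup T\cup(-T)\cup(T-T)$.*

*In particular, $f$ has a finite test set if and only if $E(f)$ is finite.*

**PROOF.** (1) If $h$ is an augmentation for $x$, then so is every $t\in I(h)$. If $x$ is not optimal, a $\sqsubseteq$-minimal improving augmentation is therefore critical at $x$. If $x$ is one of several optimal points, a $\sqsubseteq$-minimal nonzero augmentation $h$ with $\Delta_hf(x)=0$ is critical at $x$.

(2) Both sides are symmetric, so let $h\notin G(A)$ be critical at $x$ with $\Delta_hf(x)\ge0$. If $\Delta_hf(x)>0$, then $h$ is the only improving augmentation for $x$ in the box program of $(x,h)$. Hence $h\in T$.

Otherwise, choose $s\in I(h)$ maximizing $f(x+s)$. Then $f(x+s)<f(x)=f(x+h)$. In the box programs of $(x+s,-s)$ and $(x+s,h-s)$, the only improving augmentations for $x+s$ are $-s$ and $h-s$, respectively. Both lie in $T$, so $h\in T-T$. □

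The next lemma shows that $E(f)$ grows from the Graver basis without gaps, whatever the function $f$.

**Lemma 2.3 (Splitting Lemma)** *Every $h\in E(f)\setminus G(A)$ is the sum of two elements of $E(f)\cap I(h)$.*

**PROOF.** By symmetry, let $h$ be critical at $x$ with $f(x+h)\ge f(x)$. Put $M:=\max\{f(x+t):t\in I(h)\}$, so that $M\le f(x)$ and $M<f(x+h)$. Let $s$ be $\sqsubseteq$-minimal among the elements of $I(h)$ attaining $M$.

For $r\in I(s)$, minimality gives $f(x+r)<M=f(x+s)\le f(x)$. Thus $s$ is critical at $x$.

For $r\in I(h-s)$ we have $s+r\in I(h)$, and so $f(x+s+r)\le M=f(x+s)<f(x+h)$. Thus $h-s$ is critical at $x+s$. □

## 3 Locally quasiconcave and subadditive functions

A *frame* is a finite set $T$ with $G(A)\subset T=-T\subset\Lambda\setminus\{0\}$. Its *border* is the finite symmetric set

$$\partial T:=\{s+t: s,t\in T\text{ lie in a common orthant}\}\setminus T.$$

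For example, $T_\rho:=\{t\in\Lambda:0<\|t\|\le\rho\}$ is a frame once it contains $G(A)$. Every $h\in\partial T_\rho$ satisfies $\rho<\|h\|\le2\rho$.

**Definition 3.1** The function $f$ is *$T$-quasiconcave* if, for all $x\in\mathbb Z^n$ and $h\in\partial T$, some $t\in I(h)$ satisfies

$$f(x+t)>\min\{f(x),f(x+h)\}\quad\text{or}\quad f(x+t)\ge\max\{f(x),f(x+h)\}.$$

Equivalently, $E(f)\cap\partial T=\emptyset$.

**Definition 3.2** The function $f$ is *$T$-subadditive* if, for all $x\in\mathbb Z^n$ and $h\in\partial T$, there are reals $\lambda_t\ge0$, indexed by $t\in T\cap I(h)$, with

$$h=\sum_t\lambda_tt\qquad\text{and}\qquad\Delta_hf(x)\le\sum_t\lambda_t\Delta_tf(x).\tag{1}$$

Subadditivity on a cone asks that $\Delta_{y+z}f\le\Delta_yf+\Delta_zf$ for every decomposition inside the cone. Definition 3.2 asks for just one decomposition, which may be fractional and may vary with $x$.

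For an orthant refinement $\mathcal C$, let $H(\mathcal C)$ be the union of the Hilbert bases of the pointed rational cones $C\cap(-D)$, where $C,D\in\mathcal C$. These cones cover $L$ and are permuted by negation. Each lies in an orthant, so a Graver element belongs to the Hilbert basis of any of them that contains it. Hence $H(\mathcal C)$ is a frame.

The following result shows that the superadditive alternative in Theorem 1.2 yields no additional functions.

**Theorem 3.3** *Let $f$ and $\mathcal C$ satisfy the hypothesis of Theorem 1.2. Then $f$ is subadditive on $C\cap(-D)$ for all $C,D\in\mathcal C$, and $f$ is $H(\mathcal C)$-subadditive.*

**PROOF.** Let $y,z\in C\cap(-D)$ be integral. We show that $\Delta_y\Delta_zf\le0$. This is immediate if $f$ is subadditive on $C$. If $f$ is subadditive on $D$, it follows from the identity

$$\Delta_y\Delta_zf(x)=\Delta_{-y}\Delta_{-z}f(x+y+z).$$

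So let $f$ be superadditive on both cones, and put $g:=\Delta_zf$. Note that $\Delta_{-z}f(w+z)=-g(w)$. Since $z\in C$ and $-z\in D$, for every $w\in\mathbb Z^n$ and every signed unit vector $e$ we have

$$e^Tw\ge0\ \Longrightarrow\ g(w+e)\ge g(w),\tag{2}$$

$$e^T(w+z)\ge0\ \Longrightarrow\ g(w+e)\le g(w).\tag{3}$$

Suppose that $e^Tz\ge0$. We claim that $g(w+e)\le g(w)$ for all $w$. If $e^Tw\ge0$, this follows from (3). If $e^Tw\le-1$, then $(-e)^T(w+e)\ge0$, and it follows from (2) applied to $w+e$ and $-e$.

Because $y$ and $z$ lie in a common orthant, $y$ is a sum of signed unit vectors $e$ with $e^Tz\ge0$. Hence $g(x+y)\le g(x)$, as required.

The second assertion follows by the Hilbert basis argument of [13,10]. Each $h\in\partial H(\mathcal C)$ lies in some cone $C\cap(-D)$, and is a sum of at least two elements of its Hilbert basis. These lie in $I(h)$, and repeated use of subadditivity gives (1). □

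## 4 Characterizations of finite test sets

We now pass from the local conditions to global optimality.

**Lemma 4.1** *If $f$ is $T$-quasiconcave for a frame $T$, then $T$ is a strong test set for $f$.*

**PROOF.** By Lemma 2.2 it suffices to show that $E(f)\subset T$. Otherwise, let $h$ be $\sqsubseteq$-minimal in $E(f)\setminus T$. Then $h\notin G(A)$, so Lemma 2.3 gives $h=s+t$ with $s,t\in E(f)\cap I(h)$. By minimality $s,t\in T$. Thus $h\in E(f)\cap\partial T$, a contradiction. □

A function is *separable concave* if it has the form $\phi(x)=\sum_i\phi_i(x_i)$ with each $\phi_i$ concave.

**Lemma 4.2** *For a frame $T$, the following are equivalent.*

- (a) *$f$ is $T$-subadditive.*
- (b) *$T$ is a strong test set for $f+\phi$, for every separable concave $\phi$.*
- (c) *$T$ is a stable test set for $f$.*
- (d) *Multipliers as in (1) exist for all $x\in\mathbb Z^n$ and all nonzero $h\in\Lambda\setminus T$.*

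**PROOF.** (a)⇒(b). For $t\sqsubseteq h$ and $h_i\ne0$, concavity gives $\Delta_{t_i}\phi_i(x_i)\ge(t_i/h_i)\Delta_{h_i}\phi_i(x_i)$. Multiplying by $\lambda_t$ and summing over $t$ and $i$ gives $\sum_t\lambda_t\Delta_t\phi(x)\ge\Delta_h\phi(x)$. So $f+\phi$ is $T$-subadditive, and we may assume $\phi=0$.

Suppose that $h\in\partial T$ is critical at $x$, with $\Delta_hf(x)\ge0$. If $\Delta_hf(x)>0$, then every $\Delta_tf(x)$ in (1) is nonpositive. If $\Delta_hf(x)=0$, then every one is negative, and some $\lambda_t$ is positive. Both cases contradict (1). So $f$ is $T$-quasiconcave, and Lemma 4.1 applies.

(c)⇒(d). Consider the linear program

$$\max\Big\{\sum_t\lambda_t\Delta_tf(x):\ \sum_t\lambda_tt=h,\ \lambda\ge0\Big\},$$

where $t$ ranges over $T\cap I(h)$. It is feasible because $G(A)\subset T$. It is bounded because $\sum_t\lambda_t\|t\|_1=\|h\|_1$. By duality, its value is $c^Th$ for some $c$ with $c^Tt\ge\Delta_tf(x)$ for all $t\in T\cap I(h)$.

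In the box program of $(x,h)$ with objective $w\mapsto f(w)-c^Tw$, no element of $T$ improves $x$. By (c), $x$ is optimal. Hence $\Delta_hf(x)\le c^Th$, which gives (1).

The implications (b)⇒(c) and (d)⇒(a) are trivial. □

Call $f$ *concave along $L$* if it extends to a function on $\mathbb R^n$ that is concave on $x+L$ for every $x\in\mathbb Z^n$. For such functions, stability forces oriented subadditivity. The proof looks at the edge directions of the subdivision induced by $f$, an idea taken from the demand types of Baldwin and Klemperer [1].

**Lemma 4.3** *Let $f$ be concave along $L$, and let the frame $T$ be a stable test set for $f$. Then $f$ is subadditive on every cone of an orthant refinement that depends only on $A$ and $T$.*

**PROOF.** Let $k:=\dim L$. Consider the arrangement of those $(k-1)$-dimensional subspaces of $L$ that are spanned by elements of $T$ or have the form $\{v\in L:v_i=0\}$. Its closed chambers form an orthant refinement. Let $y,z$ be integral vectors in one chamber, and let $x\in\mathbb Z^n$.

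Let $F$ be the feasible set for $b=Ax$ and finite bounds $l,u$. Choose the bounds so that $x$, $x+y$, $x+z$ and $x+y+z$ lie in the interior of $\operatorname{conv}F$ relative to $x+L$. Let $\bar f$ be the least concave function on $\operatorname{conv}F$ with $\bar f\ge f$ on $F$. By hypothesis, $\bar f=f$ on $F$.

The function $\bar f$ is continuous, and its domains of linearity form a polyhedral subdivision. Each face of the subdivision is the convex hull of the maximizers over $F$ of a linear perturbation of $f$. By Lemma 4.2, $T$ is a strong test set for each perturbation, so every edge is parallel to an element of $T$. Hence every $(k-1)$-dimensional face, or *wall*, is parallel to a member of the arrangement.

Put $\psi(w):=\bar f(w+y)-\bar f(w)$ on a small convex neighbourhood of $[x,x+z]$ in $x+L$. For almost every $w$, the segment from $w$ to $w+y$ has its ends inside $k$-dimensional cells, crosses walls transversally, and meets no smaller face.

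Suppose the segment crosses a wall with normal $a\in L$, oriented so that $a^Ty>0$. By continuity and concavity, the gradient of $\bar f$ changes there by $-\mu a$ with $\mu\ge0$. Since $y$ and $z$ share a chamber, $a^Tz\ge0$. So the derivative of $\bar f$ in direction $z$ does not increase along the segment.

Thus the continuous piecewise affine function $\psi$ has nonpositive derivative in direction $z$ almost everywhere. It follows that $\psi(x+z)\le\psi(x)$, that is, $\Delta_y\Delta_zf(x)\le0$. □

These lemmas combine to give our main result.

**Theorem 4.4** *Let $f:\mathbb Z^n\to\mathbb R$ be any function.*

1. *$f$ has a finite test set if and only if it is $T$-quasiconcave for some frame $T$. Every such $T$ is a strong test set for $f$.*
2. *$f$ has a finite stable test set if and only if it is $T$-subadditive for some frame $T$. Every such $T$ is a strong test set for $f+\phi$, for every separable concave $\phi$.*
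3. *If $f$ and $\mathcal C$ satisfy the hypothesis of Theorem 1.2, then (1) and (2) apply with $T=H(\mathcal C)$, which does not depend on $f$.*
4. *If $f$ is concave along $L$, then it has a finite stable test set if and only if it satisfies the hypothesis of Theorem 1.2 for some $\mathcal C$.*

**PROOF.** If $f$ has a finite test set, then $T:=E(f)$ is a frame by Lemma 2.2, and $E(f)\cap\partial T=\emptyset$. Together with Lemma 4.1, this proves part 1.

The nonzero elements of a finite stable test set lie in a frame, and that frame is again a stable test set. So part 2 follows from Lemma 4.2.

Part 3 follows from Theorem 3.3, since the proof of Lemma 4.2 shows that $T$-subadditive functions are $T$-quasiconcave. Part 4 follows from part 3 and Lemma 4.3. □

The formulation given in Section 1 follows by using the frames $T_\rho$. For necessity, take $\rho$ so large that $E(f)\subset T_\rho$.

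Both extensions of Theorem 1.2 are strict, already for $n=1$ and $A=0$. The function $(-1)^x$ is $\{\pm1,\pm2\}$-subadditive, but it violates the inequality $\Delta_1\Delta_1f\le0$ given by Theorem 3.3. The function $x^3$ has the test set $\{\pm1\}$, but by Theorem 5.6 below it has no finite stable test set.

## 5 Polynomial objective functions

In this section $f$ is a real polynomial of degree $d\ge2$, and $p$ is its *leading form*, that is, its homogeneous part of degree $d$. Let $\mathcal K$ be the finite set of nonzero faces of the cones $O\cap L$, where $O$ is an orthant. If $h\in K\in\mathcal K$, then every $t\in L$ with $t\sqsubseteq h$ lies in $K$. A point $x\ne0$ of $\mathbb R^n$ is *$K$-stationary* if $\nabla p(x)^Tv\le0$ for all $v\in K$.

**Definition 5.1** The form $p$ has a *trap* if there are $K\in\mathcal K$, $x\in\mathbb R^n$ and $h\in K$ such that

$$\nabla p(x)^Tv<0\ \text{ for all }v\in K\setminus\{0\},\qquad p(x+h)>p(x).$$

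The form $p$ is *regular* if, for all $K\in\mathcal K$, all $K$-stationary $x$ and all $h\in K\setminus\{0\}$:

- (R1) $p(x+h)<p(x)$;
- (R2) $p(h)<0$;
- (R3) $\nabla p(x)^Th<0$ or $h^T\nabla^2p(x)h<0$.

Thus a trap is a sharp local maximum of $p$, in the continuous version of a box program, that is not global.

**Lemma 5.2** *If $p$ has a trap, then $f$ has no finite test set.*

**PROOF.** The inequalities defining a trap survive small perturbations and common positive scaling of $x$ and $h$. So we may take both vectors integral. Let $T$ be finite. For large integers $N$,

$$\Delta_{Nh}f(Nx)=N^d\Delta_hp(x)+O(N^{d-1})>0,$$

whereas every nonzero $t\in T\cap K$ satisfies

$$\Delta_tf(Nx)=N^{d-1}\nabla p(x)^Tt+O(N^{d-2})<0.$$

All augmentations for $Nx$ in the box program of $(Nx,Nh)$ lie in $K$. So $T$ is not a test set. □

For a polynomial, Definition 2.1 also makes sense at real points $x$.

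**Lemma 5.3** *If $p$ is regular, then only finitely many $h\in\Lambda$ are critical at some point of $\mathbb R^n$.*

**PROOF.** Otherwise there are $x_k\in\mathbb R^n$ and $h_k\in\Lambda$ with $\|h_k\|\to\infty$ and

$$\Delta_{h_k}f(x_k)\ge0\ge\Delta_tf(x_k)\qquad\text{for all }t\in I(h_k).\tag{4}$$

We pass to subsequences freely. We may assume that $h_k/\|h_k\|\to v$, and that each coordinate of $h_k$ is constant, tends to $+\infty$, or tends to $-\infty$. Let $K$ consist of the vectors of $L$ whose corresponding coordinates are zero, nonnegative and nonpositive, respectively. Then $v\in K\in\mathcal K$, and each nonzero $t\in K\cap\Lambda$ lies in $I(h_k)$ for large $k$.

Suppose first that $x_k$ converges to a point $x$. By (4), $f(x+t)\le f(x)$ for all $t\in K\cap\Lambda$, and hence $p\le0$ on $K$. Dividing the first inequality of (4) by $\|h_k\|^d$ gives $p(v)\ge0$. So $v$ maximizes $p$ on $K$, and is therefore $K$-stationary. Now (R2) gives $p(v)<0$, a contradiction.

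We may therefore assume that $r_k:=\|x_k\|\to\infty$, that $x_k/r_k\to x$, and that $\|h_k\|/r_k\to\theta\in[0,\infty]$. Dividing the second inequality of (4) by $r_k^{d-1}$ shows that $x$ is $K$-stationary. If $\theta=\infty$, the first inequality gives $p(v)\ge0$, contrary to (R2). If $0<\theta<\infty$, it gives $p(x+\theta v)\ge p(x)$, contrary to (R1).

Finally, let $\theta=0$. Dividing the first inequality of (4) by $\|h_k\|r_k^{d-1}$ gives $\nabla p(x)^Tv\ge0$. Hence $v^T\nabla^2p(x)v<0$ by (R3).

For large $k$, write $h_k$ as a sum of at most $\|h_k\|_1$ Graver elements $g\in I(h_k)$. Each satisfies $\nabla f(x_k)^Tg=\Delta_gf(x_k)+O(r_k^{d-2})$. By (4), it follows that $\nabla f(x_k)^Th_k\le\beta\|h_k\|r_k^{d-2}$ for a constant $\beta$. Taylor's theorem now gives

$$\Delta_{h_k}f(x_k)\le\beta\|h_k\|r_k^{d-2}+\tfrac12\|h_k\|^2r_k^{d-2}\big(v^T\nabla^2p(x)v+o(1)\big).$$

The right side is negative for large $k$, contradicting (4). □

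**Lemma 5.4** *For given $A$ and $d$, the forms of degree $d$ that are not regular and have no trap lie in the zero set of a nonzero polynomial $\Phi$ in their coefficients.*

**PROOF.** The set $U$ of forms with a trap is open, and it is semialgebraic by quantifier elimination [2]. Its boundary is therefore semialgebraic with empty interior, and so lies in an algebraic hypersurface.

Let $Z$ be the set of forms whose restriction to $\operatorname{span}K$ has a nonzero critical point, for some $K\in\mathcal K$. The product of the discriminants of these restrictions is a nonzero polynomial that vanishes on $Z$. It therefore suffices to show that every non-regular $p\notin Z$ lies in the closure of $U$.

Let $K,x,h$ violate one of (R1)–(R3). We first find forms $p'$ arbitrarily close to $p$ such that

$$\nabla p'(x)=\nabla p(x),\qquad p'(x+\lambda h)>p'(x)\ \text{ for some }\lambda>0.\tag{5}$$

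Suppose that $x$ and $h$ are linearly independent. Choose linear forms $\alpha,\beta$ with $\alpha(x)=0$ and $\alpha(h)=\beta(x)=\beta(h)=1$. For $\varepsilon>0$, put $p':=p+\varepsilon\alpha^2\beta^{d-2}$. The added term has zero gradient at $x$, and it equals $\varepsilon\lambda^2(1+\lambda)^{d-2}$ at $x+\lambda h$. So (5) holds with $\lambda=1$ if (R1) fails, with large $\lambda$ if (R2) fails, and with small $\lambda$ if (R3) fails.

Suppose instead that $h=\mu x$, and let $K'$ be the face of $K$ having $h$ in its relative interior. If $\nabla p(x)^Th=0$, then stationarity makes $\nabla p(x)$ orthogonal to $\operatorname{span}K'$. This span contains $x$, so $p\in Z$, which is excluded. By Euler's identity, we therefore have

$$d\mu\,p(x)=\nabla p(x)^Th<0.$$

In particular, (R3) holds and $p(h)=\mu^dp(x)\ne0$. If $p(h)<0$, then $\mu>0$ or $d$ is odd. In either case $(1+\mu)^d-1$ has the sign of $\mu$, so (R1) and (R2) hold too, a contradiction. Hence $p(h)>0$, and (5) holds with $p'=p$ and large $\lambda$.

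Since $K$ is pointed, some vector $a$ satisfies $a^Tv<0$ on $K\setminus\{0\}$. Take a linear form $\beta$ with $\beta(x)=1$, and put

$$q(w):=(a^Tw)\beta(w)^{d-1}-\tfrac{d-1}{d}(a^Tx)\beta(w)^d.$$

Then $\nabla q(x)=a$. By (5), $p'+\delta q$ has a trap for all small $\delta>0$. □

**Theorem 5.5** *Let $f$ have degree $d\ge2$ and leading form $p$ with $\Phi(p)\ne0$. Then $f$ has a finite test set if and only if $p$ has no trap. For such $f$ with rational coefficients, there is an algorithm that decides whether a finite test set exists, and computes one if it does.*

**PROOF.** The equivalence follows from Lemmas 2.2 and 5.2–5.4. The existence of a trap is a sentence in the first-order theory of the reals, which is decidable [2]. So is the statement that a given $h$ is critical at some real point.

If there is no trap, we use a completion procedure in the spirit of those for Graver bases [6]. Start with $T:=G(A)$. While some $h\in\partial T$ is critical at a real point, add $\pm h$ to $T$. By Lemma 5.3 this terminates. At termination $f$ is $T$-quasiconcave, so $T$ is a test set by Theorem 4.4. □

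For stable test sets, the relevant property of the leading form is concavity.

**Theorem 5.6** *If $f$ has a finite stable test set, then $h^T\nabla^2p(x)h\le0$ for all $x\in\mathbb R^n$ and $h\in L$. If this inequality is strict for all nonzero $x\in\mathbb R^n$ and nonzero $h\in L$, then $f$ has a finite stable test set.*

**PROOF.** For the first assertion, apply Lemma 4.2(d) to $(Nx,Nh)$, where $x\in\mathbb Z^n$, $h\in\Lambda\setminus\{0\}$ and $N$ is large. The multipliers sum to at most $N\|h\|_1$. Dividing (1) by $N^d$ and letting $N\to\infty$ gives $\Delta_hp(x)\le\nabla p(x)^Th$. By homogeneity and continuity, this holds for all $x\in\mathbb R^n$ and $h\in L$. Expanding to second order gives the assertion.

For the second assertion, there are constants $\varepsilon>0$ and $\beta\ge0$, with $\beta=0$ if $d=2$, such that

$$h^T\nabla^2f(w)h\le(\beta-\varepsilon\|w\|^{d-2})\|h\|^2\qquad(w\in\mathbb R^n,\ h\in L).$$

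By homogeneity and compactness, $\int_0^1(1-\tau)\|x+\tau h\|^{d-2}d\tau$ is at least a positive constant times $(\|x\|+\|h\|)^{d-2}$. Taylor's formula thus gives an $\varepsilon'>0$ such that, for all sufficiently long $h\in\Lambda$ and all $x$,

$$\Delta_hf(x)\le\nabla f(x)^Th-\varepsilon'\|h\|^2(\|x\|+\|h\|)^{d-2}.$$

Write $h=\sum_jg_j$ with at most $\|h\|_1$ Graver elements $g_j\sqsubseteq h$. For a constant $\beta'$,

$$\sum_j\Delta_{g_j}f(x)\ge\nabla f(x)^Th-\beta'\|h\|(1+\|x\|)^{d-2}.$$

Comparing the two estimates shows that $f$ is $T_\rho$-subadditive for large $\rho$. □

For example, let $A=0$ and $p=-(x_1^4+10x_1^2x_2^2+x_2^4)$. If $x$ is $K$-stationary and $h\in K\setminus\{0\}$, then $x_ih_i\ge0$ for $i=1,2$. This gives (R1), and (R2) is clear. If moreover $\nabla p(x)^Th=0$, then $x$ and $h$ lie on different axes, and $h^T\nabla^2p(x)h=-20\|x\|^2\|h\|^2$. So $p$ is regular. It is not concave, since $p(1+\tau,1-\tau)=-12+8\tau^2-12\tau^4$. Thus every polynomial with this leading form has a finite test set, and none of them satisfies the hypothesis of Theorem 1.2.

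Some restriction on $f$ is unavoidable in the algorithmic part of Theorem 5.5. Following Jeroslow [8], we use Hilbert's tenth problem to show this.

**Theorem 5.7** *No algorithm decides, given $A$ and a polynomial $f$ with integer coefficients that is concave on $\mathbb R^n$, whether $f$ has a finite test set.*

**PROOF.** From an index of a recursively enumerable set $S\subset\mathbb Z$, one can compute an integer polynomial $R$ with $S=\{a\in\mathbb Z: R(a,w)=0\text{ for some integral }w\}$ [11]. By Rice's theorem, finiteness of $S$ is undecidable.

We use variables $x=(x_1,x_2)$ and $z=(a,w)$, and take $A=(0\ \ I)$, so that the equations fix $z$. Put $\sigma:=1+\|z\|^2$, and define the positive semidefinite matrix $M(z)$ by

$$x^TM(z)x=\sigma^5\big[(x_1-ax_2)^2+R(z)^2(1+a^2)\|x\|^2\big].$$

Let $f:=-g$, where

$$g(x,z):=x^TM(z)x+\sigma\|x\|^4+\|x\|^8+(\beta^2+8)\sigma^{2e+1}.$$

Here $\beta,e\ge1$ are integers, computed from the coefficients of $M$, such that $\mu:=\beta\sigma^e$ satisfies $4\|D_\zeta M\|\le\mu\|\zeta\|$ and $\|D^2_\zeta M\|\le\mu\|\zeta\|^2$ for the directional derivatives of $M$.

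*The function $g$ is convex.* In the direction $(\xi,\zeta)$, the second derivatives of its four terms are at least, respectively,

$$-\mu\|x\|\|\xi\|\|\zeta\|-\mu\|x\|^2\|\zeta\|^2,$$

$$4\|x\|^2\|\xi\|^2-16\|z\|\|x\|^3\|\xi\|\|\zeta\|+2\|x\|^4\|\zeta\|^2,$$

$$8\|x\|^6\|\xi\|^2,\qquad\text{and}\qquad(\mu^2+8\sigma)\|\zeta\|^2.$$

Complete the squares in $\|x\|\|\xi\|$, in $\|x\|^3\|\xi\|$ and in $\|x\|^2$. The first three bounds then sum to at least $-(\mu^2/16+8\|z\|^2+\mu^2/8)\|\zeta\|^2$. So the total is nonnegative.

*If $S$ is infinite, there is no finite test set.* Fix an integral $z=(a,w)$ with $R(z)=0$ and $a\ne0$, and ignore the last term of $g$, which is then constant. Consider the box spanned by $x=0$ and $x=(a,1)$. The value of $g$ is $0$ at the origin. At $(a,1)$ it is positive and at most $\sigma^3+\sigma^4<\sigma^5$. At every other integer point of the box it is at least $\sigma^5$. So every test set contains the step $(-a,-1)$, for each nonzero $a\in S$.

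*If $S$ is finite, there is a finite test set.* If a positive semidefinite matrix $H$ has $\lambda_{\max}\le7\lambda_{\min}$, then unit vectors $y,y'$ with $\|y-y'\|\le1/7$ satisfy

$$y^THy'\ge\lambda_{\min}-\lambda_{\max}/7\ge0.$$

This applies to the Hessians of $\|x\|^4$ and $\|x\|^8$, and to $M(z)$ for integral $z$ with $R(z)\ne0$. If $R(z)=0$, then $a\in S$, and $y^TM(z)y'\ge0$ whenever $y,y'$ lie on the same side of the line $x_1=ax_2$.

Divide the plane $L$ into rational cones of angle at most $1/7$, cutting also along the axes and these finitely many lines. Integrating the Hessian over parallelograms shows that $f$ is subadditive on each cone. So Theorem 4.4 applies. □

For rational quadratic forms no exceptional set is needed.

**Corollary 5.8** *Let $f(x)=x^TQx+c^Tx$, with $Q$ rational and symmetric and $c\in\mathbb R^n$. Then $f$ has a finite test set if and only if $h^TQh\le0$ for all $h\in L$.*

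**PROOF.** Sufficiency is essentially Theorem 1.1. On $L$ we can write $h^TQh=-\sum_j\gamma_j(a_j^Th)^2$ with $\gamma_j>0$ and $a_j$ rational. Since $\Delta_y\Delta_zf=2y^TQz$, the function $f$ is subadditive on each chamber cut out by the $a_j$ and the coordinates.

For necessity, choose $K\in\mathcal K$ of least dimension containing some $h$ with $h^TQh>0$. No nonzero $v\in K$ has $Qv=0$. Indeed, otherwise some $h-\lambda v$ would lie in a proper face of $K$ and give the same positive value. By Gordan's theorem of the alternative, there is an $x$ with $x^TQv<0$ for all $v\in K\setminus\{0\}$. This $x$ and a large multiple of $h$ form a trap, and Lemma 5.2 applies. □

In particular, $x_1x_2$ has no finite test set when $A=0$, contrary to the closing remark of [10]. Explicitly, in the box $[-N,N+1]^2$ the point $(-N,-N)$ is not optimal, and each of its improving augmentations has both entries at least $2N$. The function satisfies $\Delta_y\Delta_zf\ge0$ when $y$ and $z$ both lie in $\mathbb R^2_+$, but superadditivity on $\mathbb R^2_+$ requires this inequality for $y$ in the other orthants as well.

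## References

[1] E. Baldwin, P. Klemperer, Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities, *Econometrica* **87** (2019), 867–932.

[2] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer (2006).

[3] P. Favati, F. Tardella, Convexity in nonlinear integer programming, *Ricerca Operativa* **53** (1990), 3–44.

[4] J.E. Graver, On the foundations of linear and integer linear programming I, *Math. Prog.* **9** (1975), 207–226.

[5] F. Gul, E. Stacchetti, Walrasian equilibrium with gross substitutes, *J. Econom. Theory* **87** (1999), 95–124.

[6] R. Hemmecke, On the positive sum property and the computation of Graver test sets, *Math. Prog.* **96** (2003), 247–269.

[7] R. Hemmecke, Test sets for integer programs with Z-convex objective, arXiv:math/0309154 (2003).

[8] R.G. Jeroslow, There cannot be any algorithm for integer programming with quadratic constraints, *Oper. Res.* **21** (1973), 221–224.

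[9] J. Lee, S. Onn, L. Romanchuk, R. Weismantel, The quadratic Graver cone, quadratic integer minimization, and extensions, *Math. Prog.* **136** (2012), 301–323.

[10] J. Lee, S. Onn, R. Weismantel, On test sets for nonlinear integer maximization, *Oper. Res. Lett.* **36** (2008), 439–443. We cite the version in IBM Research Report RC24322, revised February 2008.

[11] Yu.V. Matiyasevich, *Hilbert's Tenth Problem*, MIT Press (1993).

[12] S. Moriguchi, K. Murota, A. Tamura, F. Tardella, Scaling, proximity, and optimization of integrally convex functions, *Math. Prog.* **175** (2019), 119–154; arXiv:1703.10705.

[13] K. Murota, H. Saito, R. Weismantel, Optimality criterion for a class of nonlinear integer programs, *Oper. Res. Lett.* **32** (2004), 468–472.

[14] K. Murota, A. Shioura, Quasi M-convex and L-convex functions: quasiconvexity in discrete optimization, *Discrete Appl. Math.* **131** (2003), 467–494.

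[15] T. Ui, A note on discrete convexity and local optimality, *Japan J. Indust. Appl. Math.* **23** (2006), 21–29.
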